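# The Worst-Case Recovery Threshold of Normalized Spectral Map Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Map synchronization repairs noisy pairwise correspondences among $n$ objects of $m$ points each. We study the normalized spectral method of Shen, Huang, Srebro and Sanghavi on an arbitrary fixed observation graph with minimum degree $d$ and normalized spectral gap $\gamma$. Each input map is correct with probability $p$ and uniformly random otherwise. After a centering step, the method recovers all maps as soon as
$$p^2d\gamma\ \ge\ C\,\frac{\ln(nm)}{\ln(1+\min\{1/\gamma,\ \gamma d\})},$$
with no other assumption on the graph. The previous guarantee for fixed graphs required $p^2d\gtrsim (n/d)\ln^6 n$, an average degree comparable to $d$, and $\gamma>\max\{1-p,1/2\}$. We also construct graphs on which the method fails. For fixed $m$ and a polynomial range of $p$ and $\gamma$, the two bounds match up to constants, and the worst-case threshold is $p^2d\asymp \ln n/(\gamma\ln(1/\gamma))$.

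## 1 Introduction

Correspondences within a collection of images or shapes are usually computed one pair at a time, and many of them are wrong. Map synchronization corrects them by using the fact that true maps compose consistently. The pairs to be matched are typically chosen by similarity, so the observation graph may be sparse, irregular and weakly connected.

Semidefinite relaxations [2, 3] and spectral relaxations [4] are the standard approaches. Shen, Huang, Srebro and Sanghavi [1] introduced the degree-normalized method NormSpecSync and proved exact recovery on fixed graphs. Their graphs must be strong expanders with minimum degree $\Omega(\sqrt n\ln^3n)$. Later guarantees are sharper but concern homogeneous observation models. Ling [6] obtained the condition $p^2n\gtrsim\ln(nm)$ on the complete graph, matching the order found by Bajaj et al. [5] for joint mapping and clustering. He listed blockwise bounds for the normalized method on general networks as an open direction. On Erdős–Rényi graphs, Nguyen and Zhang [7] found the optimal error exponent under Gaussian noise, and Huroyan and Lerman [8] proved exact recovery for projected power iterations.

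We determine how the recovery condition depends on the minimum degree and the spectral gap of a general graph. Leave-one-out analyses [6, 9] start from a noise matrix whose norm is below the eigengap. On a regular graph with $p\le 1/2$, this already costs $p^2d\gamma^2\gtrsim1$. Our condition is linear in $\gamma$, so the noise may be far larger than the gap. In this regime the eigenvector blocks need not be close to their noiseless values. We show that each block is close to a *positive multiple* of its noiseless value, which is enough for rounding.

Some ingredients have precedents. Perturbation bounds that go beyond the noise-to-gap ratio appear in [11, 12], and eigenspace bias under heterogeneous noise is studied in [13]. Our continuity argument is modeled on proofs of local laws for random matrices [14]. For the related scalar problem of ranking on general graphs, see [10].

## 2 Algorithm

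Section 2.1 fixes the notation. Section 2.2 recalls NormSpecSync and describes the centering step.

### 2.1 Problem Setup

Let $n,m\ge2$, and let $\mathcal P_m$ be the set of $m\times m$ permutation matrices. The true maps are $X_iX_j^T$ for unknown $X_1,\dots,X_n\in\mathcal P_m$. The input consists of maps $X^{\rm in}_{ij}=(X^{\rm in}_{ji})^T\in\mathcal P_m$ on the edges of a connected simple graph $\mathcal G$.

Write $A$ for the adjacency matrix, $D=\mathrm{diag}(d_i)$ for the degree matrix, and $\mathrm{vol}=\sum_id_i$. Let $\rho$ be the second largest eigenvalue of $\bar A=D^{-1/2}AD^{-1/2}$.

### 2.2 Algorithm

NormSpecSync [1] computes the top $m$ eigenvectors of the matrix with blocks
$$X^{\rm obs}_{ij}=X^{\rm in}_{ij}/\sqrt{d_id_j}\ \text{ on edges},\qquad X^{\rm obs}_{ij}=0\ \text{ elsewhere}.\tag{1}$$
It then rounds the first block column of their projector to permutations.

Let $V=\mathbf 1^\perp\subset\mathbb R^m$. Both $\mathbb R^n\otimes\mathbf 1$ and $\mathbb R^n\otimes V$ are invariant under $X^{\rm obs}$. On the first space $X^{\rm obs}$ acts as $\bar A$, whatever the input maps are, so we discard that space. This amounts to subtracting the mean from every block of a vector. Related centerings appear in the analyses of [1, 6]. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues on the second space.

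**Algorithm 1** (centered NormSpecSync).

1. Let the columns of $W$ be orthonormal eigenvectors in $\mathbb R^n\otimes V$ for $\mu_1,\dots,\mu_{m-1}$.
2. For each $i$, solve the assignment problem
$$X_{i1}=\arg\max_{X\in\mathcal P_m}\langle X,(WW^T)_{i1}\rangle.\tag{2}$$
3. Output $X_{ij}=X_{i1}X_{j1}^T$.

**Proposition 2.1.** *If $\mu_{m-1}>\max\{\rho,\mu_m\}$, then Algorithm 1 and NormSpecSync solve equivalent assignment problems. If the $m$-th largest eigenvalue of $\bar A$ exceeds $\mu_1$, then all permutations tie in every assignment problem of NormSpecSync.*

**Proof.** In the first case, the top $m$ eigenvectors are the columns of $W$ and one vector in $\mathbb R^n\otimes\mathbf 1$. In the second case, they all lie in $\mathbb R^n\otimes\mathbf 1$. Such vectors contribute multiples of $\mathbf 1\mathbf 1^T$ to the blocks of the projector, and $\langle X,\mathbf 1\mathbf 1^T\rangle=m$ for all $X\in\mathcal P_m$. ∎

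## 3 Analysis

We state the noise model, the recovery theorem, and a lower bound.

### 3.1 Noise Model

We use the model of [1]. The graph is deterministic, and independently on each edge,
$$X^{\rm in}_{ij}=\begin{cases}X_iX_j^T&\text{with probability }p,\\ \text{a uniform element of }\mathcal P_m&\text{with probability }1-p.\end{cases}\tag{3}$$
Conjugating by $\mathrm{diag}(X_i)$, we may assume that every $X_i$ is $I_m$.

### 3.2 Main Theorem

**Theorem 3.1.** *There is an absolute constant $C_*$ with the following property. Let $\mathcal G$ have minimum degree at least $d$ and satisfy $\rho\le1-\gamma$, where $\gamma\in(0,1]$. If*
$$p^2d\gamma\ \ge\ C_*\,\frac{\ln(nm)}{\ln(1+\min\{1/\gamma,\ \gamma d\})},\tag{4}$$
*then Algorithm 1 recovers all maps with probability at least $1-(nm)^{-10}$. If also $\rho<p-C_*\sqrt{\ln(nm)/\mathrm{vol}}$, the same holds for uncentered NormSpecSync.*

**Remark 1.** Each of the following implies (4), for a suitable absolute constant $C$:

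- $\rho\le1/2$ and $p^2d\ge C\ln(nm)$, taking $\gamma=1/2$;
- $p^2d\gamma\ge C\ln(nm)$;
- $p,\gamma\le n^{-\varepsilon}$, $m\le n$ and $p^2d\gamma\ge C/\varepsilon$, where $0<\varepsilon\le 1$.

**Remark 2.** Theorem 3.1 of [1] assumes $\rho<\min\{p,1/2\}$, $\mathrm{vol}/n=O(d)$ and $p^2d\gtrsim(n/d)\ln^6n$. The first case above improves the last condition by a factor $(n/d)\ln^5n$ and allows logarithmic and arbitrarily unbalanced degrees. For the uncentered method we need a small margin in $\rho<p$. The proof in [1] also uses a margin, in its assumption (27). By Proposition 2.1, the uncentered method cannot do without some spectral restriction of this kind.

**Remark 3.** On the complete graph, (4) has the order obtained in [6]. On Erdős–Rényi graphs with fixed $m$, it has the order obtained in [8]. For slowly growing $m$, the iterative method of [8] tolerates a smaller $p$ on those graphs.

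**Proof Roadmap.** As in [1], we combine a rounding criterion with a blockwise eigenvector bound. The criterion is theirs.

**Proposition 3.1** ([1]). *If $\|Z-I_m\|<1/2$, then $I_m$ is the unique maximizer of $\langle X,Z\rangle$ over $\mathcal P_m$.*

**Proof.** The diagonal entries of $Z$ exceed $1/2$, and all other entries are below $1/2$. ∎

**Lemma 3.1.** *Under (4) there are deterministic $\alpha_1,\dots,\alpha_n>0$ such that, with probability at least $1-(nm)^{-30}$, we have $\mu_{m-1}>\mu_m$ and*
$$\Big\|\frac{(WW^T)_{ij}}{\alpha_i\alpha_j}+\frac{\mathbf 1\mathbf 1^T}m-I_m\Big\|\le\frac1{10}\qquad\text{for all }i,j.$$

The lemma is proved in Appendices A–C. Problem (2) is unaffected by positive scaling and by adding multiples of $\mathbf 1\mathbf 1^T$. The first claim of Theorem 3.1 therefore follows from Proposition 3.1. The second follows from Proposition 2.1 and inequality (7) below. ∎

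**Optimality.** For fixed $m$ and $p\le1/2$, every method needs $p^2d\gtrsim\ln n$ on Erdős–Rényi graphs [15]. The next theorem shows that the dependence on $\gamma$ in (4), including the logarithm in the denominator, is the true one for this algorithm.

**Theorem 3.2.** *For each $m\ge2$ there are $c,c'>0$ with the following property. Let $n\to\infty$, and let $p$, $\gamma$ and an integer $d$ satisfy $n^{-c'}\le p\le1/2$, $n^{-c'}\le\gamma\le c'$, $\gamma d\ge\ln^3(1/\gamma)$ and*
$$p^2d\gamma\le c\,\frac{\ln n}{\ln(1/\gamma)}.\tag{5}$$
*Then there is an $n$-vertex graph with minimum degree at least $d$ and $\rho\le1-\gamma$ on which Algorithm 1 outputs a wrong map with probability $1-o(1)$.*

The proof is in Appendix D. If $\gamma\ge d^{-1+\varepsilon}$ for a fixed $\varepsilon>0$, the denominator in (4) is at least $\varepsilon\ln(1/\gamma)$. Conditions (4) and (5) then match up to a constant factor.

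## 4 Conclusions

Centered NormSpecSync is exact on every graph satisfying (4). In the matching range above, its worst-case threshold is $p^2d\asymp\ln n/(\gamma\ln(1/\gamma))$. The lower bound concerns this algorithm, not all estimators.

We have not determined the sharp constant, the best dependence on a growing $m$, or the exact order when $\gamma=d^{-1+o(1)}$.

## A Reformulation and Tools

Throughout, $C$ denotes absolute constants independent of $C_*$. Put
$$\ell=\ln(nm),\quad\kappa=\frac1{p^2d},\quad\tau=p^2d\gamma,\quad\beta=\min\{1/\gamma,\gamma d\},\quad\sigma^2=p^{-2}-1.$$
Since $\ln(1+\beta)\le\min\{\ell,\sqrt\beta\}$, condition (4) implies
$$\tau\ge C_*,\qquad\tau\sqrt\beta\ge C_*\ell.\tag{6}$$
In turn, (6) gives $\beta\ge1$ and $\ell\le\tau\beta\le p^2d\le n$.

From now on, blocks are operators on $V$, and $n\times n$ matrices act blockwise. The trace $\operatorname{tr}$ is divided by $m-1$, and $\|\cdot\|_1,\|\cdot\|_2$ are the corresponding normalized trace and Frobenius norms. The operator norm is $\|\cdot\|$. Set
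$$\pi_a=d_a/\mathrm{vol},\quad s_a=\sqrt{\pi_a},\quad S=s\otimes I,\quad E_a=e_a\otimes I,\quad L=I-\bar A,\quad L_\gamma=L+\gamma I.$$
Then $LS=0$, and $L\succeq\gamma I$ on the orthogonal complement of the range of $S$.

Let $Y_{ab}$ be the restriction of $X^{\rm in}_{ab}$ to $V$, and let $\xi_{ab}=Y_{ab}/p-I$. Then
$$\mathbb E\xi_{ab}=0,\qquad\|\xi_{ab}\|\le2/p,\qquad\mathbb E\xi_{ab}\xi_{ba}=\sigma^2I.$$
Let $N$ have blocks $\xi_{ab}/\sqrt{d_ad_b}$ on edges and zero elsewhere. On $\mathbb R^n\otimes V$ we have $X^{\rm obs}=p(I-L+N)$. Thus $WW^T$ projects onto the bottom $m-1$ eigenvectors of $L-N$.

We write $x=(x_e)$ for the input and $x^{(e)}$ for the input with edge $e$ independently resampled. Sums over $(a,b)$ run over ordered adjacent pairs. We use three published inequalities.

**Matrix Bernstein inequality [16].** Let $Z_j$ be independent centered matrices with at most $nm$ rows and columns and $\|Z_j\|\le b$. Suppose $\|\sum\mathbb EZ_jZ_j^T\|$ and $\|\sum\mathbb EZ_j^TZ_j\|$ are at most $v$. With probability at least $1-e^{-50\ell}$,
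$$\Big\|\sum Z_j\Big\|\le C(\sqrt{v\ell}+b\ell).$$
For independent $0\preceq Z_j\preceq bI$, centering gives $\|\sum Z_j\|\le C(\|\sum\mathbb EZ_j\|+b\ell)$ with the same probability.

Apply this to $S^TNS=\mathrm{vol}^{-1}\sum_{(a,b)}\xi_{ab}$. By the min–max principle, with probability at least $1-e^{-50\ell}$,
$$\mu_{m-1}\ge p(1-\|S^TNS\|)\ge p-C\sqrt{\ell/\mathrm{vol}}.\tag{7}$$

**Talagrand's inequality [17].** Let $\mathbb P(\mathcal A)\ge1/2$. For all $x$ outside a set of probability $2e^{-49\ell}$, the following holds. For every vector $\omega\ge0$ of Euclidean norm at most one, some $y\in\mathcal A$ satisfies $\sum_{e:x_e\ne y_e}\omega_e\le14\sqrt\ell$.

**Smoothness of Schatten norms [18].** For $q\ge2$ and complex matrices $Z,Z'$,
$$\tfrac12\big(\|Z+Z'\|_{S_q}^2+\|Z-Z'\|_{S_q}^2\big)\le\|Z\|_{S_q}^2+(q-1)\|Z'\|_{S_q}^2.$$
For fixed $Z$ and centered $Z'$, symmetrization gives $\mathbb E\|Z+Z'\|_{S_q}^2\le\|Z\|_{S_q}^2+4(q-1)\mathbb E\|Z'\|_{S_q}^2$. Take $q=2+\ln m$ and apply this along the Doob martingale of a block-valued function $Z(x)$. Its increments are conditional expectations of $Z(x)-Z(x^{(e)})$, so
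$$\mathbb E\|Z-\mathbb EZ\|^2\le C\ell\sum_e\mathbb E\|Z(x)-Z(x^{(e)})\|^2.\tag{8}$$

## B Stability of the Leading Eigenspace

This appendix uses only (6). We measure the noise relative to $L_\gamma$.

**Lemma B.1.** *Let $0<\delta\le1/100$, and suppose (6) holds with $C_*\ge C/\delta^2$. Then $\|L_\gamma^{-1/2}E_a\|\le2$ for all $a$, and the event*
$$\mathcal N=\Big\{\|L_\gamma^{-1/2}NL_\gamma^{-1/2}\|\le\delta,\quad\max_a\|L_\gamma^{-1/2}NE_a\|\le\sqrt\gamma\Big\}$$
*has probability at least $1-e^{-40\ell}$.*

*Proof.* For $|\lambda|\le1$ we have $|(1+\gamma-\lambda)^{-1/2}-(1+\gamma)^{-1/2}|\le|\lambda|/\sqrt\gamma$. Hence
$$L_\gamma^{-1/2}=(1+\gamma)^{-1/2}I+\gamma^{-1/2}Q\bar A,\tag{9}$$
where $\|Q\|\le1$ and $Q$ commutes with $\bar A$. The vectors $v_a=\bar Ae_a$ satisfy $\|v_a\|^2\le1/d$ and $\sum_av_av_a^T\preceq I$. Since $\gamma d\ge1$, the first claim follows.

Split $N=N^++N^-$ into its upper and lower block triangles. Each matrix below is a sum of independent edge terms, with the stated Bernstein parameters.

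| Matrix | Term for $(a,b)$ | Variance bound | Norm bound |
|---|---|---|---|
| $N^\pm$ | $e_ae_b^T\otimes\xi_{ab}/\sqrt{d_ad_b}$ | $\kappa$ | $2/(pd)$ |
| $\bar AN^\pm\bar A$ | $v_av_b^T\otimes\xi_{ab}/\sqrt{d_ad_b}$ | $\kappa/d$ | $2/(pd^2)$ |
| $Z_b=\bar AN^\pm E_b$ | $v_a\otimes\xi_{ab}/\sqrt{d_ad_b}$ | $\kappa/d$ | $2/(pd^{3/2})$ |

As $d\ge\ell$, we obtain $\|N\|\le C\sqrt{\kappa\ell}$, while $\|\bar AN\bar A\|$ and all $\|Z_b\|$ are at most $C\sqrt{\kappa\ell/d}$.

For either sign, the $Z_b$ are independent, and $\sum_b\mathbb EZ_bZ_b^T\preceq\kappa I$. Apply the positive semidefinite form of Bernstein's inequality to $Z_bZ_b^T\,1\{\|Z_b\|\le C\sqrt{\kappa\ell/d}\}$. This gives $\|\bar AN\|^2\le C\kappa(1+\ell^2/d)$.

All these bounds hold together with probability at least $1-e^{-40\ell}$. By (9) and $d\ge\tau\beta$,
$$\|L_\gamma^{-1/2}NL_\gamma^{-1/2}\|\le\|N\|+\frac{2\|\bar AN\|}{\sqrt\gamma}+\frac{\|\bar AN\bar A\|}\gamma\le C\Big(\sqrt{\frac\ell{\tau\beta}}+\frac1{\sqrt\tau}+\frac\ell{\tau\sqrt\beta}\Big)\le\delta.$$
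Finally, $\|NE_a\|\le2\sqrt\kappa$ always holds. So (9) also gives $\gamma^{-1/2}\|L_\gamma^{-1/2}NE_a\|\le2/\sqrt\tau+C\sqrt{\ell/(\tau\beta)}\le1$. ∎

For $t\in[0,1]$ let $K=L-tN$, and let $\Pi$ project onto its bottom $m-1$ eigenvectors. For complex $z$ with $|z|=\gamma/2$ let $R=(K-z)^{-1}$. Put
$$B=L_\gamma^{-1/2}NS,\qquad\theta=1+\frac1{\gamma\sqrt d},\qquad\text{so that}\quad\theta\sqrt\kappa\le\frac2{\sqrt{\tau\beta}}.$$

**Lemma B.2.** *On $\mathcal N$, the following hold for all such $t$ and $z$.*

1. *$K$ has $m-1$ eigenvalues in $[-\delta\gamma,\delta\gamma]$, and the others are at least $(1-2\delta)\gamma$. The range of $\Pi$ has a unique basis $U$ with $S^TU=I$. It is continuous in $t$, and $KU=UM$ with $\|M\|\le\gamma/4$.*
2. *$\|R_{ab}\|\le20$, $\|S^TRE_a\|\le10/\sqrt\gamma$ and $\|E_a^TR\|\le12\theta$.*
3. *$\|L_\gamma^{1/2}(U-S)\|_2\le4\|B\|_2$ and $\|M\|_1\le\|S^TNS\|_2+4\|B\|_2^2$.*

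*Proof.* (1) The eigenvalue bounds follow from $(1-\delta)L-\delta\gamma I\preceq K\preceq(1+\delta)L+\delta\gamma I$. A unit vector $f$ in the range of $\Pi$ has $(1-\delta)f^TLf\le2\delta\gamma$, so $\|S^Tf\|\ge1/2$. Hence $U=\Pi S(S^T\Pi S)^{-1}$ exists and $\|U\|\le2$. Then $\|M\|=\|S^TKU\|\le2\delta\gamma$.

(2) The matrix $L_\gamma^{-1/2}(L-z)L_\gamma^{-1/2}$ is normal, with eigenvalues of modulus at least $1/4$. Therefore $\|L_\gamma^{1/2}RL_\gamma^{1/2}\|\le5$, which gives the first two bounds. For the third, use
$$(1-z)RE_a=E_a+R\bar AE_a+tRNE_a.$$
The three terms have norms at most $1$, $5/(\gamma\sqrt d)$ and $5$. Also $|1-z|\ge1/2$ and $R^T=R$.

(3) Let $\Delta=U-S$, so $S^T\Delta=0$. Multiplying $KU=UM$ by $\Delta^T$ gives
$$\Delta^TK\Delta-\Delta^T\Delta M=t\Delta^TNS.$$
The trace of the left side is at least $(\frac12-\delta-\frac18)\|L_\gamma^{1/2}\Delta\|_2^2$. The trace of the right side is at most $\|L_\gamma^{1/2}\Delta\|_2\|B\|_2$. This proves the first bound. The second follows from $M=-tS^TNS-tB^TL_\gamma^{1/2}\Delta$. ∎

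Summing variances over the independent edges gives
$$\mathbb E\|S^TNS\|_2^2\le2\sigma^2/\mathrm{vol},\qquad\mathbb E\|B\|_2^2\le8\sigma^2n/\mathrm{vol}.\tag{10}$$
Since $\mathrm{vol}\ge nd\ge d^2$, it follows that
$$\mathbb E[\|M\|_11_{\mathcal N}]\le C\kappa.\tag{11}$$

Define $F_a=U_a/s_a$. The equations $S^TU=I$ and $KU=UM$ become
$$\sum_a\pi_aF_a=I,\qquad F_a-\frac1{d_a}\sum_{b\sim a}F_b=\frac t{d_a}\sum_{b\sim a}\xi_{ab}F_b+F_aM.\tag{12}$$

## C Proof of Lemma 3.1

Take $\delta=1/100$. We show that $F_a$ concentrates around $h_aI$ for a scalar $h_a$, and then bound $h_a$ above and below. Two observations are used repeatedly.

**Symmetry.** Conjugating all input maps by one permutation preserves their law and conjugates every $R_{ab}$ and $F_a$. An operator on $V$ that commutes with all permutations is scalar. So the expectation of any of these blocks over a conjugation-invariant event is scalar.

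**Continuity.** The input takes finitely many values. Hence $R$ and $F$ are continuous in $t$, uniformly over $t\in[0,1]$ and $x\in\mathcal N$.

### C.1 A Concentration Lemma

For a tuple of blocks write $|(Z_a)_a|=(\sum_a\|Z_a\|^2)^{1/2}$.

**Lemma C.1.** *Let $\mathbb P(\Omega)\ge1-e^{-30\ell}$, $H\ge1$ and $1/n\le\epsilon\le1/(30H\sqrt\ell)$. Let $\Phi_1,\dots,\Phi_n$ be tuple-valued functions on $\Omega$, and put $\Phi^*=\max_i|\Phi_i|$. Suppose that for each $i$ and $x\in\Omega$ there is $\omega\ge0$, of Euclidean norm at most one, such that*
$$|\Phi_i(x)-\Phi_i(y)|\le\epsilon\,(1+|\Phi_i(x)|)\,\Phi^*(y)\sum_{e:x_e\ne y_e}\omega_e\quad\text{for all }y\in\Omega.\tag{13}$$
*Suppose also that $\mathbb P(\Omega\cap\{\Phi^*\le H\})\ge1/2$, and let $\Omega'=\Omega\cap\{\Phi^*\le3H\}$. Then there is $\Omega''\subset\Omega'$ with $\mathbb P(\Omega\setminus\Omega'')\le e^{-40\ell}$ on which*
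$$|\Phi_i-\mathbb E[\Phi_i1_{\Omega'}]|\le C\epsilon H^2\sqrt\ell\qquad\text{for all }i.$$

*Proof.* Apply Talagrand's inequality to $\Omega\cap\{\Phi^*\le H\}$. For every nonexceptional $x\in\Omega$ and every $i$, we get $|\Phi_i(x)|\le H+\frac12(1+|\Phi_i(x)|)$. Thus $\mathbb P(\Omega\setminus\Omega')\le2e^{-49\ell}$.

Next apply (8) to each block of $\Phi_i1_{\Omega'}$ and sum. When $x,x^{(e)}\in\Omega'$, (13) bounds the difference by $12\epsilon H^2\omega_e$. Otherwise the difference is at most $3H$. Hence
$$\mathbb E\big|\Phi_i1_{\Omega'}-\mathbb E[\Phi_i1_{\Omega'}]\big|^2\le C\ell(\epsilon^2H^4+n^2H^2e^{-30\ell})\le C\ell\epsilon^2H^4.$$
By Markov's inequality, the desired bound for index $i$ holds on a set $\mathcal A_i\subset\Omega'$ of probability at least $1/2$. Talagrand's inequality for $\mathcal A_i$ and (13) extend it, with a larger constant, to all of $\Omega'$ except a set of probability $2e^{-49\ell}$. A union bound finishes the proof. ∎

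### C.2 Rows of the Resolvent

Write $\langle\cdot\rangle$ for the average over the circle $|z|=\gamma/2$. Define
$$\psi_i=|(R_{ia})_a|,\qquad\omega^i_{\{a,b\}}=\frac{\|R_{ia}\|}{\sqrt{d_a}}+\frac{\|R_{ib}\|}{\sqrt{d_b}}.$$
Then $\sum_e(\omega_e^i)^2\le2\psi_i^2$.

**Lemma C.2.** *For each $t$, the event $\mathcal R_t=\mathcal N\cap\{\max_i\langle\psi_i\rangle\le25\theta\}$ has probability at least $1-e^{-38\ell}$.*

*Proof.* Fix $z$ and let $\Phi_i=(R_{ia})_a/\theta$ on $\Omega=\mathcal N$. The identity $R(x)-R(y)=tR(x)(N(x)-N(y))R(y)$ gives
$$|\Phi_i(x)-\Phi_i(y)|\le2\sqrt\kappa\,\Phi^*(y)\sum_{e:x_e\ne y_e}\omega^i_e(x).$$
So (13) holds with $\epsilon=6/\sqrt{\tau\beta}$.

For a row of scalar blocks, $|\cdot|$ equals the operator norm. By symmetry and Lemma B.2(2), we therefore have $|\mathbb E[\Phi_i1_{\Omega'}]|\le12$. For the same reason, $\Phi^*\le12$ at $t=0$.

Suppose that $\mathcal N\cap\{\Phi^*\le14\}$ has probability at least $1/2$ at time $t$. By Lemma C.1 and (6), $\Phi^*\le13$ on $\mathcal N$ outside a set of probability $e^{-40\ell}$. By continuity, the supposition then holds for a further time interval whose length does not depend on $t$. Hence the conclusion holds for every $t$.

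By Markov's inequality, outside an event of probability $e^{-39\ell}$, the bound $\max_i\psi_i\le13\theta$ fails on at most a fraction $1/n$ of the circle. On that fraction we use $\psi_i\le12\theta\sqrt n$. ∎

### C.3 Dependence of the Eigenvectors on the Input

**Lemma C.3.** *On $\Omega=\mathcal R_t$, the functions $\Phi_i=F_i$ satisfy (13) with $\epsilon=300/\sqrt{\tau\beta}$. Moreover, if $x,y\in\mathcal N$ differ only on the edge $\{a,b\}$, then*
$$\|F_b(x)-F_b(y)\|\le\frac{80}{pd}\Big(1+\frac{\|F_b(x)\|}{\sqrt\beta}\Big)\big(\|F_a(y)\|+\|F_b(y)\|\big).\tag{14}$$

*Proof.* Primes denote evaluation at $y$. Let $Z=(I-\Pi)U'$. Since $(K-K')U'=(K-z)U'+U'(z-M')$,
$$Z=\frac1{2\pi\mathrm i}\oint_{|z|=\gamma/2}R\,(K-K')U'(z-M')^{-1}\,dz.$$
Also $\Pi U'=US^T\Pi U'=U(I-S^TZ)$. With $G_i=Z_i/s_i$, this reads
$$F_i'-F_i=G_i-F_i\,S^TZ,\qquad S^TZ=\sum_j\pi_jG_j.\tag{15}$$
We have $\|(z-M')^{-1}\|\le4/\gamma$ and $\|\xi_{ab}-\xi'_{ab}\|\le2/p$. Summing over ordered edges on which $x$ and $y$ differ,
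$$\|G_i\|\le\frac4p\sum\frac{\langle\|R_{ia}\|\rangle\,\|F'_b\|}{\sqrt{d_id_a}},\qquad\|S^TZ\|\le\frac4p\sum\frac{\langle\|S^TRE_a\|\rangle\,\|F_b'\|}{\sqrt{d_a\,\mathrm{vol}}}.\tag{16}$$

The first bound and (15) give
$$\|F_i'-F_i\|\le4\sqrt\kappa\,\max_b\|F_b'\|\sum_{e:x_e\ne y_e}\Big(\langle\omega_e^i\rangle+\|F_i\|\sum_j\pi_j\langle\omega_e^j\rangle\Big).$$
The weights in parentheses depend only on $x$. Their Euclidean norm is at most $25\sqrt2\,\theta(1+\|F_i\|)$, which proves (13).

For (14), insert Lemma B.2(2) into both bounds in (16), and use $\mathrm{vol}\ge d^2$ and $\gamma d\ge\beta$. ∎

### C.4 Completing the Proof

Let $C_1$ be the absolute constant in (18) below, and put $H=8\exp(14C_1\ell/\tau)$. For large $C_*$, condition (4) gives
$$H\le8(1+\beta)^{14C_1/C_*}\le9\beta^{1/12}.\tag{17}$$
The derivation of (18) uses only the bound $H\le9\beta^{1/12}$, so this choice is not circular.

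Call $t$ *good* if, with probability at least $3/4$, the event $\mathcal N$ holds and all $i$ satisfy $\|F_i\|\le H$ and $\operatorname{tr}F_i\ge1/H$. Time $0$ is good, because then $F_i=I$. Fix a good $t$.

**Fluctuations.** Apply Lemma C.1 on $\mathcal R_t$, using Lemma C.3. Put $\tilde F_i=F_i1_{\Omega'}$. By symmetry, $\mathbb E\tilde F_i=h_iI$ for a real $h_i$. The event $\Omega''$ has probability at least $1-e^{-37\ell}$, and on it
$$\|F_i-h_iI\|\le\eta:=CH^2\sqrt{\ell/(\tau\beta)}.$$
By (17) and (6), $\eta H\le C\sqrt{\ell/(\tau\sqrt\beta)}\le1/100$. Since $t$ is good, $h_i\ge1/H-\eta\ge1/(2H)$. In particular $\|F_i\|\le2h_i$ on $\Omega''$.

**The mean is almost harmonic.** Let $e=\{a,b\}$. Since $\xi_{ab}$ is centered and independent of $x^{(e)}$,
$$\mathbb E[\xi_{ab}\tilde F_b]=\mathbb E\big[\xi_{ab}\big(\tilde F_b(x)-\tilde F_b(x^{(e)})\big)\big].$$
When $x,x^{(e)}\in\Omega''$, inequalities (14) and (17) bound the integrand by $C\kappa(h_a+h_b)$. The remaining inputs contribute at most $CHe^{-37\ell}/p\le C\kappa h_a$. In the same way, (11) and $\|M\|\le1$ give $|\mathbb E\operatorname{tr}(\tilde F_aM)|\le C\kappa h_a$.

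Taking expected traces in (12) over $\Omega'$ now yields
$$\Big|h_a-\frac1{d_a}\sum_{b\sim a}h_b\Big|\le C_1\kappa\Big(h_a+\frac1{d_a}\sum_{b\sim a}h_b\Big).\tag{18}$$

**Bounds on the mean.** Let $\Lambda=(I+D^{-1}A)/2$ be the lazy random walk. Then (18) says that $|h-\Lambda h|\le C_1\kappa\Lambda h$ entrywise, and $C_1\kappa\le1/2$. Iterating,
$$(1-C_1\kappa)^k\Lambda^kh\le h\le(1+C_1\kappa)^k\Lambda^kh.$$
Take $k=\lceil6\ell/\gamma\rceil$. The spectral decomposition of $\Lambda$ gives $|(\Lambda^k)_{ij}/\pi_j-1|\le n^2(1-\gamma/2)^k\le1/4$. Since $h>0$ and $\sum_j\pi_jh_j=\mathbb P(\Omega')\in[0.9,1]$, the entries of $\Lambda^kh$ lie in $[1/2,2]$. As $k\kappa\le7\ell/\tau$, we conclude that
$$4/H\le h_i\le H/4.$$

On $\Omega''$ we thus have $\|F_i\|\le H/2$ and $\operatorname{tr}F_i\ge2/H$. By continuity, all times within a fixed distance of $t$ are good. Hence $t=1$ is good.

**The projector.** At $t=1$, on $\Omega''$, we have $\|F_i/h_i-I\|\le1/400$ for all $i$. Moreover,
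$$\Pi_{ij}=s_is_jF_i\Big(\sum_a\pi_aF_a^TF_a\Big)^{-1}F_j^T.$$
With $\alpha_i=s_ih_i/(\sum_a\pi_ah_a^2)^{1/2}$, this gives $\|\Pi_{ij}/(\alpha_i\alpha_j)-I\|\le1/10$. The block $(WW^T)_{ij}$ equals $\Pi_{ij}$ on $V$ and vanishes on $\mathbf 1$. Finally, $\mu_{m-1}>\mu_m$ by Lemma B.2(1). This proves Lemma 3.1. ∎

## D Proof of Theorem 3.2

We attach many small gadgets to a large clique. Inside a gadget, the noise inflates the eigenvector from layer to layer, until a few edges can outvote all the others at a designated vertex.

We choose $c$ small in terms of $m$, and then $c'\le c$ small in terms of $m$ and $c$. The implied constants in $n^{O(c)}$ depend only on $m$.

Increase $d$ to the largest integer satisfying (5). Then $d\le n^{O(c)}$ and $\tau\ge c\ln n/(2\ln(1/\gamma))$. Since $\beta\ge\ln^3(1/\gamma)$,
$$\tau\ge\frac c{2c'},\qquad\tau\sqrt\beta\ge\frac c2\,\ln n\,\sqrt{\ln(1/\gamma)}.$$
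So Appendix B applies with $\delta$ as small as we wish.

### D.1 The Graph

Let $k=\lceil8\gamma d\rceil$ and $q=\lceil30(k/\sigma^2)\ln(1/\gamma)\rceil$. Then $3\le\sigma^2\le k\le9\gamma d$ and $k/\sigma^2\le12\tau$. In particular $4^q\le n^{O(c)}$.

The graph consists of $\lfloor\sqrt n\rfloor$ gadgets and a clique on the remaining vertices, called the *bulk*. Vertex $1$ lies in the bulk. A gadget $T$ has layers $T_0,\dots,T_q$ and one further vertex $o$.

- $T_j$ is a disjoint union of $4^j$ cliques of size $d+1$.
- For $j<q$, each vertex of $T_j$ has $4k$ neighbors in $T_{j+1}$, and each vertex of $T_{j+1}$ has $k$ neighbors in $T_j$.
- Each vertex of $T_q$ has $4k$ neighbors in the bulk.
- The vertex $o$ has $k$ neighbors in $T_0$ and $d$ in the bulk.

A gadget has $n^{O(c)}$ incident edges, so we can give each bulk vertex at most one gadget neighbor. Gadget degrees lie in $[d,(1+45\gamma)d]$.

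Subscripts $T$ denote principal submatrices. The positive vector $v$ equal to $2^{-j}$ on $T_j$ and to $1$ at $o$ satisfies $(D-A)_Tv\ge kv$ entrywise. By Perron–Frobenius, $(D-A)_T\succeq kI$. Hence $L_T\succeq4\gamma I$.

To check the gap, let $\mathcal D(f)$ be the sum of $(f_a-f_b)^2$ over edges, split as $\mathcal D_{\rm bulk}+\mathcal D_{\rm rest}$. Shift $f$ to have mean zero on the bulk, which has $n_0$ vertices. Let $f_1$ be $f$ with its bulk values set to zero. Then $\mathcal D_{\rm bulk}(f)=n_0\sum_{\rm bulk}f_b^2$ and $\mathcal D(f_1)\le2\mathcal D_{\rm rest}(f)+2\mathcal D_{\rm bulk}(f)/n_0$. Therefore
$$\sum_ad_af_a^2\le\frac{\mathcal D(f_1)}{4\gamma}+\mathcal D_{\rm bulk}(f)\le\frac{\mathcal D(f)}\gamma,$$
which proves $\rho\le1-\gamma$.

### D.2 A Single Gadget

Let $\Sigma_0=(pd)^{-1}\sum_bY_{ob}$, summed over the bulk neighbors of $o$. Define
$$\Omega_T=\{\|L_T^{-1/2}N_TL_T^{-1/2}\|\le2\delta,\ \|\Sigma_0\|\le2\}.$$
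Its first condition follows from $\mathcal N$. So Lemma B.1 and Bernstein's inequality give $\mathbb P(\Omega_T^c)\le n^{-30}$.

Set $\hat F=I$ on the bulk. On $\Omega_T$, extend it to $T$ by solving
$$\sum_{b\sim a}(\hat F_a-\hat F_b)=\sum_{b\sim a}\xi_{ab}\hat F_b\qquad(a\in T).\tag{19}$$
Off $\Omega_T$, set $\hat F=0$ on $T$. These solutions are independent for different gadgets.

The inverse of the system (19) is $\Gamma=D_T^{-1/2}(L_T-N_T)^{-1}D_T^{-1/2}$. The identity $L_T^{-1}=I+\bar A_T+\bar A_TL_T^{-1}\bar A_T$ shows that the entries of $L_T^{-1}-I$ are at most $2/(\gamma d)$ in absolute value. Hence, on $\Omega_T$,
$$\|d\,\Gamma_{ab}-1_{a=b}I\|\le\epsilon_0:=C\big(\delta+\gamma+1/(\gamma d)\big),\qquad\|\hat F_a\|\le n^{O(c)}.\tag{20}$$
We may take $\epsilon_0$ as small as we wish in terms of $m$.

For a block $Z$ define $\phi(Z)=\max_{P\in\mathcal P_m}\operatorname{tr}(PZ)-\operatorname{tr}Z$. If $\phi(Z)>0$, then $Z$ is not rounded to the identity. The permutations span all operators on $V$ and average to zero there. By compactness, there is $c_m>0$ with
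$$\max_P\operatorname{tr}(PZ)\ge c_m\|Z\|.\tag{21}$$

**Lemma D.1.** *With probability at least $n^{-O(c)}$, some $a\in T$ has $\phi(\hat F_a)\ge\gamma$.*

*Proof.* If $\mathbb E\phi(\hat F_a)>2\gamma$ for some $a$, this follows from (20). So assume otherwise, and put $u_a=\mathbb E\operatorname{tr}\hat F_a+2\gamma$. By (21), $u_a\ge c_m\mathbb E\|\hat F_a\|\ge0$.

**The noise acts as a source.** Let $e=\{a,b\}\subset T$, and let primes denote evaluation at $x^{(e)}$. If $x,x^{(e)}\in\Omega_T$, then
$$\hat F_b-\hat F_b'=\Gamma_{bb}(\xi_{ba}-\xi_{ba}')\hat F_a'+\Gamma_{ba}(\xi_{ab}-\xi_{ab}')\hat F_b'.$$
Multiply by $\xi_{ab}$ and take expected traces. By independence, $\mathbb E[\xi_{ab}\hat F_b']=0$ and $\mathbb E[\xi_{ab}(\xi_{ba}-\xi'_{ba})\hat F_a']=\sigma^2\mathbb E\hat F_a$. Using (20) and $p^{-2}\le\frac43\sigma^2$, we get
$$\mathbb E\operatorname{tr}(\xi_{ab}\hat F_b)\ge\frac{\sigma^2}d\Big(u_a-2\gamma-\frac{u_a+u_b}{10}\Big)-n^{-20}.$$
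For $b$ in the bulk the left side is zero.

Give weight $w_{ab}=1-\sigma^2/(10d)\ge0.9$ to edges inside $T$, and weight $1$ to edges into the bulk. Each layer vertex has between $d$ and $2d$ neighbors in $T$. So (19) implies
$$\sum_{b\sim a}w_{ab}(u_a-u_b)\ge\sigma^2(0.8\,u_a1_{a\ne o}-5\gamma)\qquad(a\in T).\tag{22}$$

**Growth across layers.** Let $\bar u_j$ be the average of $u$ over $T_j$, and let $\bar u_{q+1}=1+2\gamma$. Put $g_j=4kw_j(\bar u_j-\bar u_{j+1})$, where $w_j$ is the weight of the edges from $T_j$ to the next layer or to the bulk. Put $g_{-1}=0$.

Average (22) over $T_j$. For $j=0$, the edges to $o$ contribute at most $\bar u_0\le0.4\sigma^2\bar u_0$. Thus
$$g_j\ge g_{j-1}/4+\sigma^2(0.4\,\bar u_j-5\gamma)\qquad(0\le j\le q).$$
This first gives $g_j\ge-7\sigma^2\gamma$, and so $\bar u_j\ge1-2(q+1)\gamma\sigma^2/k\ge1/2$. Substituting back gives $g_j\ge0.3\sigma^2\bar u_j$. Hence $\bar u_{j+1}\le(1-0.075\sigma^2/k)\bar u_j$, and the choice of $q$ yields $\bar u_0\ge\gamma^{-2}$.

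Inequality (22) also gives $u_a\ge(3d)^{-1}\sum_{b\sim a}u_b-1$. Since $T_0$ is a clique, $u_a\ge\gamma^{-2}/5$ on $T_0$. Then $u_o\ge8/(15\gamma)-1$. By (20), with probability at least $n^{-O(c)}$,
$$\|\hat F_o\|\ge1/(4\gamma).\tag{23}$$

**Changing $k$ edges.** Let $F^0$ solve (19) on $T\setminus\{o\}$ with the value $0$ at $o$. Take $F^0=0$ if that system is singular, which does not happen on $\Omega_T$. Then $F^0$ does not depend on the maps incident to $o$. On $\Omega_T$, the Schur complement formula gives
$$\hat F_o=d\,\Gamma_{oo}(\Sigma_0+\Sigma_1),\qquad\Sigma_1=\frac1{pd}\sum_{a\in T_0,\ a\sim o}Y_{oa}F_a^0.$$
By (23), and (21) applied to $-\Sigma_1$, there is a fixed permutation $P$ for which the event
$$\mathcal B=\{\|\Sigma_1\|\ge1/(10\gamma),\ \operatorname{tr}(P\Sigma_1)\le-c_m\|\Sigma_1\|\}$$
has probability at least $n^{-O(c)}$.

Let $\iota$ be the bijection on inputs that replaces $Y_{oa}$ by $PY_{oa}$ on the $k$ edges from $o$ to $T_0$. It changes $\Sigma_1$ to $P\Sigma_1$. On one edge, every outcome has probability at least $1/(2\,m!)$, and the shift changes at most two probabilities, each by $p$. By Cauchy–Schwarz,
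$$\mathbb P(\mathcal B)^2\le\mathbb P(\iota\mathcal B)\sum_x\frac{\mathbb P(x)^2}{\mathbb P(\iota x)}\le\mathbb P(\iota\mathcal B)\,(1+4\,m!\,p^2)^k.$$
Since $p^2k\le9\tau\le9c\ln n$, the event $\iota\mathcal B\cap\Omega_T$ has probability at least $n^{-O(c)}$. On it,
$$\operatorname{tr}\hat F_o\le-(c_m-\epsilon_0)\|\Sigma_1\|+4\le-1.$$
By (21), $\phi(\hat F_o)\ge1$. ∎

### D.3 From Gadgets to Eigenvectors

There are $\lfloor\sqrt n\rfloor$ independent gadgets. So, with probability $1-o(1)$, the events $\mathcal N$ and all $\Omega_T$ hold, and some gadget vertex $a_*$ has $\phi(\hat F_{a_*})\ge\gamma$. It remains to compare $\hat F$ with the true $F$ at $t=1$.

Here $\mathrm{vol}\ge n^2/4$. By (10), Lemma B.2(3) and Markov's inequality, both $\|U-S\|_2$ and $\|M\|$ are at most $n^{-0.4}$ with probability $1-o(1)$.

For a bulk vertex $b$, equation (12) reads
$$F_b(I-M)=I+\frac1{d_b}\sum_{a\sim b}\xi_{ba}+\frac1{pd_b}\sum_{a\sim b}Y_{ba}(F_a-I).$$
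By Bernstein's inequality, the middle term is $O(p^{-1}\sqrt{\ell/n})$ for all $b$, with probability $1-o(1)$. For the last term, use Cauchy–Schwarz with $\sum_{a\sim b}\pi_a^{-1}\le4n^2$ and $\sum_a\pi_a\|F_a-I\|^2\le m\|U-S\|_2^2$. It is $O(p^{-1}n^{-0.4})$. Hence $\|F_b-I\|\le n^{-0.3}$ throughout the bulk.

Subtracting (19) from $d_a$ times (12) and using (20), we find in every gadget that
$$\max_{a\in T}\|F_a-\hat F_a\|\le n^{O(c)}\Big(n^{-0.4}\max_{a\in T}\|F_a\|+n^{-0.3}\Big).$$
Since $\|\hat F_a\|\le n^{O(c)}$, the left side is at most $n^{-0.2}$. Also $U^TU=I+O(n^{-0.8})$. Therefore
$$\frac{\Pi_{a_*1}}{s_{a_*}s_1}=F_{a_*}(U^TU)^{-1}F_1^T=\hat F_{a_*}+O(n^{-0.1}),\qquad\frac{\Pi_{11}}{s_1^2}=I+o(1).$$
The function $\phi$ is $2$-Lipschitz, and $\gamma\gg n^{-0.1}$. So Algorithm 1 returns $X_{11}=I_m$ and $X_{a_*1}\ne I_m$. ∎
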